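# Fractional Assignment Problems without Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a bipartite graph with $n$ vertices on each side and positive integer edge weights $d$ below $D$. The optimal value of the *fractional assignment problem*, $\min_X c(X)/d(X)$, is a piecewise linear function of the real weights $c$. We study its exact computation by *branch-free programs*. These start from the inputs and the constant 1, use $+,-,\times,\div,\max$, and never divide by zero. The linear assignment problem is known to have such programs of polynomial length.

We determine the shortest length for the fractional problem within a factor polynomial in $n$ and $\log D$. It is the number of ring operations needed to produce a nonzero common multiple of all the denominators $d(X)$. The same formula holds for every family of rational polytopes over which linear optimization takes polynomial time. It follows that fractional assignment problems have programs of polynomial length if and only if factorials are *ultimately easy* in the sense of Shub and Smale. This is false if factoring is hard on average for Boolean circuits.

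Without any hypothesis, we show that some fractional assignment problems have no polynomial size ReLU network of depth $o(n/\log n)$, even with arbitrary real weights. For a polynomially solvable variant with denominator $\sqrt{d(X)}$, exponential size is necessary at every depth.

**Key Words.** Combinatorial Optimization, Fractional Programming, Assignment Problems, Straight-Line Programs, ReLU Networks, Integer Factoring.

## 1 Introduction

A basic question of fractional programming is how much more a ratio objective costs than a linear one. The known answers say that it costs little. For example, Shigeno, Saruwatari and Matsui [20] solve the fractional assignment problem within a factor $O(\log D)$ of a scaling algorithm for the linear problem. Like the other parametric methods, their algorithm tests a trial value and branches on the outcome. For the linear problem it was recently shown that all branching can be removed [24]. We show that for the fractional problem this is a question of number theory.

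Let $G=(I,J,E)$ be a bipartite graph with $|I|=|J|=n$ and $|E|=m$ which has an *assignment*, that is, a perfect matching. Fix positive integers $d_e$ $(e\in E)$ and put $D=\max_e d_e+1$. Writing $c(X)=\sum_{e\in X}c_e$, we consider the function

$$
(\mathbf{FAP}):\qquad \lambda^*(c)=\min\left\{\frac{c(X)}{d(X)} : X \text{ is an assignment}\right\},\qquad c\in\mathbb R^E .
$$

A *program* of length $S$ is a sequence $g_1,\dots,g_S$. Each term is an input, the constant 1, or the sum, difference, product, quotient or maximum of two earlier terms. The program *computes* $f$ if, for every real input $c$, no division by zero occurs and $g_S=f(c)$. It may depend on $G$ and $d$.

A term which does not depend on the inputs is called a constant. In a *ReLU program*, every product has a constant factor and every divisor is a constant. Such a program is a neural network with at most $S$ units of the form $\max\{0,\cdot\}$, in which the work of producing the weights is also counted.

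For an integer $N$, let $\tau(N)$ be the least number of additions, subtractions and multiplications which produce $N$ from 1. Put

$$
\tau^*(N)=\min\{\tau(Q): Q \text{ is a nonzero multiple of } N\}.
$$

Our main result concerns $N=\operatorname{lcm}_X d(X)$. Every program for $\lambda^*$ has length at least $\tau^*(N)/7$, and some ReLU program has length at most $(\tau^*(N)+1)\cdot\mathrm{poly}(n,\log D)$. We prove this for all polynomially solvable families of rational polytopes (Theorem 8).

As a consequence, **FAP** is a hardest problem of this kind. It has programs of polynomial length exactly when all these families do, and exactly when $\tau^*(K!)$ is polynomial in $\log K$ (Theorem 9). If such programs exist, then small circuits factor many products of two primes. If they do not, then $\mathrm P\ne\mathrm{NP}$ over the complex numbers (Corollary 10). We also give unconditional bounds for networks with arbitrary real weights: for **FAP** under a depth restriction, and for a square root variant at every depth (Theorems 11 and 12).

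Section 2 reviews earlier results. Section 3 develops the tools, chiefly a way of dividing by an integer which depends on the input. Section 4 describes the program, and Section 5 shows that it is correct and nearly shortest. Section 6 treats the consequences for fractional assignment problems.

## 2 Previous works

When branching is allowed, the passage from linear to fractional objectives is well understood. Megiddo [16] simulates an algorithm for the linear problem at the unknown optimal ratio. Radzik [18] proved that Dinkelbach's method [6] solves a strongly polynomial number of linear problems, and a variant due to Dadush, Koh, Natura and Végh [5] needs only $O(m\log m)$. For integer $c$ with $|c_e|\le C$, the approximate binary search of [20] solves **FAP** in $O(\sqrt n\,m\log D\log(nCD))$ time.

Without branching, Fomin, Grigoriev and Koshevoy [7] obtained short $(\max,+,-)$ programs for spanning trees and arborescences. Hertrich and Stargalla [11] showed that the linear assignment problem needs exponential size if only $\max$, $+$ and positive scalars are allowed.

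Hertrich and Loho [10] asked whether some continuous piecewise linear functions can be evaluated in polynomial time but have no neural networks of polynomial size. For the optimal value functions of *integral* polytopes, [24] shows that this cannot happen. This covers assignments and matchings. Exponential lower bounds hold for certain matroids [3], but their polytopes are integral, so these examples cannot be polynomially solvable. Fractional programs lead outside the integral case, since their vertices have many different denominators.

Shub and Smale [22] call the factorials *ultimately easy* if $\tau^*(K!)$ is bounded by a polynomial in $\log K$. They proved that $\mathrm P_{\mathbb C}\ne\mathrm{NP}_{\mathbb C}$ if the factorials are not ultimately easy. Strassen's method [23] gives $\tau(K!)\le\sqrt K(\log K)^{O(1)}$, and Cheng [4] obtained $\tau^*(K!)\le K^{o(1)}$ from a conjecture on smooth numbers. The link between such bounds and factoring is classical; see [4, 14]. Alekseev, Grigoriev, Hirsch and Tzameret [1] derived lower bounds for algebraic proofs from the hypothesis of Shub and Smale. Their divisibility argument is related to our Lemma 7.

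We use the following published facts.

**Facts**

(1) *Given $\alpha\in\mathbb Q^m$ and a rational $\eta\in(0,1)$, one can find in polynomial time an integer $q$ with $1\le q\le 2^{m^2}\eta^{-m}$ and a vector $v\in\mathbb Z^m$ with $\|q\alpha-v\|_\infty\le\eta$* [13].

(2) *Given a system of linear equations with integer coefficients, one can find in polynomial time an integer solution, if there is one, and a basis of the integer solutions of the homogeneous system* [12].

(3) *For $K\ge7$, $\operatorname{lcm}(1,\dots,K)\ge2^K$* [17].

(4) *Let $F_1,\dots,F_r$ be polynomials of degree at most $\delta$ in $W$ variables. As $\alpha$ ranges over $\mathbb C^W$, the set $\{i:F_i(\alpha)=0\}$ takes at most $\binom{r\delta+W}{W}$ values* [19].

## 3 Basic ideas

For a polytope $P\subseteq\mathbb R^m$ with rational vertices, put $f_P(c)=\min\{c\cdot x:x\in P\}$. Let $\operatorname{den}(x)$ be the least positive integer $N$ for which $Nx$ is integral. Let $\operatorname{den}(P)$ be the least common multiple of these numbers over all vertices. We say that $P$ has *height* at most $H$, for a positive integer $H$, if $\operatorname{den}(x)\le H$ and $\|\operatorname{den}(x)\,x\|_\infty\le H$ for every vertex $x$.

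Consider a family of polytopes described by binary strings, and let $\ell$ denote the length of the description. The family is *tractable* if the following two conditions hold.

- The numbers $m$ and $\log H$ are bounded by a polynomial in $\ell$.
- Given the description and an integer vector $w$, a vertex minimizing $w\cdot x$ can be found in polynomial time.

Let $\chi_X$ be the incidence vector of an assignment $X$, and let $P(G,d)$ be the convex hull of the points $\chi_X/d(X)$. Then $\lambda^*=f_{P(G,d)}$. Each of these points is a vertex, because it is the unique optimum for $c=\mathbf 1-\chi_X$. Hence $\operatorname{den}(P(G,d))=\operatorname{lcm}_X d(X)$, and the height is at most $nD$. The algorithm of [20] shows that this family is tractable.

Every term of a program is a continuous function of the input, so a program cannot produce a nonconstant bit. It can, however, work with a bit multiplied by a real number. We say that a bit $\beta$ is *held at amplitude* $\mu\ge0$ when $\mu$ and $\beta\mu$ have been computed. An integer is held at amplitude $\mu$ when it is written as the difference of two binary numbers whose digits are so held.

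In Sections 3 and 4, all steps are steps of a ReLU program. Minima and absolute values take $O(1)$ steps.

**Lemma 1** *Suppose that the given bits and integers are held at amplitude $\mu$.*

(1) *A Boolean circuit of size $s$ can be applied to them in $O(s)$ steps.*

(2) *If a computed number $\mu'$ satisfies $0\le\mu'\le\mu$, then each bit can be brought to amplitude $\mu'$ in $O(1)$ steps.*

(3) *Let $M$ be a computed constant and $y$ a computed number with $|y|\le M\mu$. For a held integer $a$ of $b$ bits, $ay$ can be computed in $O(b)$ steps.*

**Proof.** (1) The gates AND, OR and NOT are $\min$, $\max$ and subtraction from $\mu$.

(2) We have $\beta\mu'=\min\{\beta\mu,\mu'\}$.

(3) For a single digit, $\beta y=\max\{-M\beta\mu,\min\{y,M\beta\mu\}\}$. These products are combined by doubling, adding and subtracting. //

The next lemma is the key to fractional objectives. We would like to divide by a held integer $N$. The expression $y\mu/(N\mu)$ is not allowed, since $\mu$ may vanish. Instead we multiply by $Q/N$ and divide by a fixed multiple $Q$ of $N$. The integer $Q/N$ may have exponentially many digits, so it cannot be held. We multiply by it implicitly, following the computation of $Q$.

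**Lemma 2** *Fix an integer $Q\ne0$. Let $N$ be a positive divisor of $Q$ with $b$ bits, held at amplitude $\mu$, and let $|y|\le M\mu$ as above. Then $y/N$ can be computed in $(\tau(Q)+1)\cdot\mathrm{poly}(b)$ steps. The steps depend on $Q$, $M$ and $b$, but not on $N$.*

**Proof.** Put $\tau=\tau(Q)$, and let $u_0=1,u_1,\dots,u_\tau=Q$ be a shortest computation. We compute these constants and also $Z=2^{2^\tau}$, which bounds every $|u_i|$. Write

$$
u_i=N\alpha_i+\rho_i,\qquad \alpha_i\in\mathbb Z,\quad 0\le\rho_i<N .
$$

Then $\alpha_0=\lfloor1/N\rfloor$, and

$$
\begin{aligned}
u_i=u_j\pm u_l&\ \Longrightarrow\ \alpha_i=\alpha_j\pm\alpha_l+\kappa_i, &&\text{where } \kappa_i=\lfloor(\rho_j\pm\rho_l)/N\rfloor,\\
u_i=u_ju_l&\ \Longrightarrow\ \alpha_i=u_j\alpha_l+\rho_l\alpha_j+\kappa_i, &&\text{where } \kappa_i=\lfloor\rho_j\rho_l/N\rfloor .
\end{aligned}
$$

The integers $\alpha_0,\rho_i,\kappa_i$ have at most $b$ bits. A Boolean circuit of size $(\tau+1)\cdot\mathrm{poly}(b)$ obtains all of them from $N$ by working modulo $N$. So they can be held at amplitude $\mu$.

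We now compute the real numbers $y_i=\alpha_iy$ in order. After $y_0=\alpha_0y$, the two cases give

$$
y_i=y_j\pm y_l+\kappa_iy\qquad\text{and}\qquad y_i=u_jy_l+\rho_ly_j+\kappa_iy .
$$

The factor $u_j$ is a constant. Every other product is covered by Lemma 1(3) with the constant $ZM$, since $|\alpha_j|\le|u_j|\le Z$. Finally, $\alpha_\tau=Q/N$, so $y/N=y_\tau/Q$. //

To obtain held integers from real numbers, we use a continuous form of approximate binary search. Similar digit extraction is standard for neural networks [2]. Fix a positive integer $B$ and a constant $\theta\in(0,1]$, and let $|y|\le\mu$.

**Procedure** READ$(y,\mu,\theta)$
**begin**
&emsp;$R:=2^B(y+\mu)$;
&emsp;**for** $i:=B$ **downto** $0$ **do**
&emsp;**begin**
&emsp;&emsp;$s:=R-2^i\mu$;
&emsp;&emsp;$h_i:=\min\{\mu,\max\{0,s/\theta-\mu\}\}$;
&emsp;&emsp;$R:=R-2^ih_i$
&emsp;**end**
**end.**

We call each value $s$ a *test*. A test is *ambiguous* if $\theta\mu<s<2\theta\mu$.

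**Lemma 3** *Let $\mu>0$. If no test is ambiguous, then* READ *yields an integer $a$, held at amplitude $\mu$, with $|a|\le2^B$ and $|y/\mu-a/2^B|\le2^{1-B}$. Otherwise, the first ambiguous test has the form $s=2^By+\kappa\mu$ for an integer $\kappa$ with $|\kappa|\le2^B$.*

**Proof.** An unambiguous test gives $h_i=\beta_i\mu$, where $\beta_i=1$ if $s\ge2\theta\mu$ and $\beta_i=0$ if $s\le\theta\mu$. In both cases, the bound $0\le R\le(2^{i+1}+\theta)\mu$ before step $i$ implies $0\le R\le(2^i+\theta)\mu$ after it. The bound holds initially. With $a=\sum_i2^i\beta_i-2^B$, the final remainder is $R=2^By-a\mu\in[0,2\mu]$.

If the first ambiguous test occurs at step $i$, then it has the stated form with $\kappa=2^B-2^i-\sum_{j>i}2^j\beta_j$. //

No single $\theta$ avoids ambiguity for all inputs. The following lemma will show that, for each input, most values in a short list do. It is in the spirit of the lemma on geometric sequences used by Radzik [18].

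**Lemma 4** *Let $c\in\mathbb R^m$, let $K$ be a positive integer, and put $\Gamma=m\cdot m!\,K^m$. The positive numbers of the form $c\cdot z$, with $z\in\mathbb Z^m$ and $\|z\|_\infty\le K$, are covered by at most $m$ intervals $[\sigma/\Gamma,\sigma]$ with $\sigma>0$.*

**Proof.** Let $\sigma_1$ be the largest of these numbers, and let $\sigma_{j+1}$ be the largest one below $\sigma_j/\Gamma$. Suppose that $\sigma_{m+1}$ exists, and write $\sigma_j=c\cdot z_j$. By Cramer's rule, there is a nontrivial integer relation $\sum_{j\le m+1}\gamma_jz_j=0$ with $|\gamma_j|\le m!\,K^m$. For the first $j$ with $\gamma_j\ne0$, we get

$$
\sigma_j\le\sum_{l>j}|\gamma_l|\sigma_l<m\cdot m!\,K^m\sigma_j/\Gamma=\sigma_j,
$$

a contradiction. //

## 4 Algorithm

Let $P$ belong to a tractable family, and let $Q$ be a nonzero multiple of $\operatorname{den}(P)$. We construct a ReLU program for $f_P$. The integral case $Q=1$ is the subject of [24], and we claim no novelty for it. The new point is the treatment of denominators.

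The program follows the decomposition of Frank and Tardos [8], which replaces $c$ by a sequence of short integer vectors of decreasing importance. Each vector refines our choice of a vertex, and we add up the resulting changes of the objective value. Put

$$
\varepsilon=\frac1{4mH^2},\qquad A=2^{m^2}(2/\varepsilon)^m,\qquad B=\lceil\log_2(4A/\varepsilon)\rceil .
$$

We first describe the discrete part. Its input consists of integer vectors $a_1,\dots,a_t$ with entries in $[-2^B,2^B]$, where $t\le m$. Put $x_0=0$ and $\Lambda_0=\mathbb Z^m$, and let $U_0$ be the identity matrix. For $j=1,\dots,t$, the following objects are computed by fixed deterministic algorithms.

(a) An integer $q_j\in[1,A]$ and a vector $v_j\in\mathbb Z^m$ with $\|q_ja_j/2^B-v_j\|_\infty\le\varepsilon/2$. These come from Fact (1), and $\|v_j\|_\infty\le A$.

(b) A vertex $x_j$ of $P$ which minimizes $(v_1\cdot x,\dots,v_j\cdot x)$ lexicographically. We also compute $N_j=\operatorname{lcm}(\operatorname{den}(x_j),\operatorname{den}(x_{j-1}))$, which divides $Q$.

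(c) An $m\times m$ integer matrix $U_j$ whose rows generate the lattice
$$\Lambda_j=\{z\in\mathbb Z^m:v_1\cdot z=\dots=v_j\cdot z=0\}.$$
It is computed directly from $v_1,\dots,v_j$.

(d) An integer matrix $W_j$ and an integer row vector $w_j$ with
$$U_j=W_jU_{j-1},\qquad N_j(x_j-x_{j-1})^{\mathsf T}=w_jU_{j-1}.$$

For any two vertices $x$ and $x'$, the vector $z=\operatorname{den}(x)\operatorname{den}(x')(x-x')$ is integral and satisfies

$$
\|z\|_1\le2mH^2. \tag{1}
$$

Each $v_i\cdot z$ is thus an integer of absolute value at most $2mH^2A$. Hence (b) needs only one linear optimization, with the objective $\sum_{i\le j}(2mH^2A+1)^{j-i}v_i$.

The objects in (d) exist. Indeed, $\Lambda_j\subseteq\Lambda_{j-1}$, and $x_j$ and $x_{j-1}$ have the same values under $v_1,\dots,v_{j-1}$. Steps (c) and (d) take polynomial time by Fact (2). Thus, for each $t$, the discrete part is a Boolean circuit of size $\mathrm{poly}(\ell)$.

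Choose an integer $M_0\ge1$ of polynomial length which bounds the absolute values of all entries of $U_j$ and $w_j$ for all inputs. We put $M=m^2M_0^2$ and use this constant in Lemmas 1 and 2.

**Procedure** RUN$(\theta)$
**begin**
&emsp;$r_0:=c$; $y_0:=c$; $\varphi_0:=0$;
&emsp;**for** $t:=1$ **to** $m$ **do**
&emsp;**begin**
&emsp;&emsp;$\mu_t:=\|r_{t-1}\|_\infty$;
&emsp;&emsp;bring $a_1,\dots,a_{t-1}$ to amplitude $\mu_t$;
&emsp;&emsp;obtain $a_t$ by applying READ$(\cdot,\mu_t,\theta)$ to each coordinate of $r_{t-1}$;
&emsp;&emsp;apply the discrete part at amplitude $\mu_t$;
&emsp;&emsp;$\varphi_t:=\varphi_{t-1}+(w_ty_{t-1})/N_t$, using Lemma 2;
&emsp;&emsp;$y_t:=W_ty_{t-1}$; $r_t:=q_tr_{t-1}-\mu_tv_t$
&emsp;**end**;
&emsp;return $\varphi_m$
**end.**

Each line stands for the fixed sequence of steps given in Section 3. The procedure is therefore defined for every input, although its values need not have their intended meaning after an ambiguous test.

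**Lemma 5** *If no test of* RUN$(\theta)$ *is ambiguous, then it returns $f_P(c)$.*

**Proof.** We show by induction that, as long as $\mu_t>0$, round $t$ performs the stated operations and

$$
y_t=U_tc,\qquad \varphi_t=c\cdot x_t,\qquad \|r_t\|_\infty\le\varepsilon\mu_t. \tag{2}
$$

The first two equations also hold for $t=0$. For every completed round $j$, and for $j=0$, the update of $r$ gives

$$
r_j\cdot z=q_1\cdots q_j\,(c\cdot z)\qquad\text{for all } z\in\Lambda_j. \tag{3}
$$

Consider round $t$. The amplitudes do not increase, so Lemma 1(2) applies. Applying (3) to the rows of $U_{t-1}$, we get

$$
y_{t-1}=\frac{U_{t-1}r_{t-1}}{q_1\cdots q_{t-1}} .
$$

Hence $\|y_{t-1}\|_\infty\le mM_0\mu_t$ and $|w_ty_{t-1}|\le M\mu_t$. Since also $\|r_{t-1}\|_\infty=\mu_t$, every multiplication and division in the round meets the hypothesis of Lemma 1(3) or Lemma 2. The first two equations of (2) now follow from (d). Lemma 3 and (a) give

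$$
\|q_tr_{t-1}/\mu_t-v_t\|_\infty\le A\,2^{1-B}+\varepsilon/2\le\varepsilon,
$$

which is the inequality in (2).

Suppose that a coordinate of $r_{t-1}$ equals $0$ or $\pm\mu_t$. Then the same coordinate of $r_t/\mu_t$ is an integer of absolute value less than 1, so it vanishes. The support of $r_t$ therefore shrinks in every round, and there is a first index $T\le m$ with $r_T=0$.

By (3), $y_T=0$. In any later round the amplitude is zero, and so are all held bits and all real operands. The constructions of Section 3 then return zero, so the output is $c\cdot x_T$. If $T=0$, then $c=0$ and we are done.

Let $T\ge1$, let $x$ be any vertex, and put $z=\operatorname{den}(x)\operatorname{den}(x_T)(x-x_T)$. If $z\in\Lambda_T$, then $c\cdot z=0$ by (3). Otherwise, let $t$ be the first index with $v_t\cdot z\ne0$. The choice of $x_T$ gives $v_t\cdot z\ge1$. From (1), (2) and (3),

$$
q_1\cdots q_t\,(c\cdot z)=q_t\,r_{t-1}\cdot z=\mu_t\,v_t\cdot z+r_t\cdot z\ge\mu_t-\mu_t/2>0 .
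$$

Thus $x_T$ is optimal for $c$. //

We remove the assumption of Lemma 5 by repeating the procedure and taking a median. This device is used in the approximation theory of neural networks [15]. Put $K=2^{B+1}(2A)^m$, and let $\Gamma$ be as in Lemma 4.

**Algorithm**
**begin**
&emsp;**for** $j:=1$ **to** $2m^2+1$ **do** execute RUN$(\theta_j)$ with $\theta_j=(2\Gamma^2)^{-j}$;
&emsp;sort the returned values by a fixed sequence of min and max steps;
&emsp;output the median
**end.**

## 5 Analysis of the algorithm

**Lemma 6** *For every $c\in\mathbb R^m$, at most $m^2$ of the runs contain an ambiguous test. Hence the algorithm outputs $f_P(c)$.*

**Proof.** Consider the first ambiguous test $s$ of RUN$(\theta_j)$, say in round $t$. Then $\mu_t>0$, and the earlier rounds behave as in the proof of Lemma 5.

Each $\mu_i$ is, up to sign, a coordinate of $r_{i-1}$. By induction, every coordinate of $r_i$ with $i<t$ equals $c\cdot z$ for an integer vector $z$ with $\|z\|_\infty\le(2A)^i$. By Lemma 3, both $s$ and $\mu_t$ are therefore among the positive numbers considered in Lemma 4. Their quotient lies in the window $(\theta_j,2\theta_j)$.

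By Lemma 4, all quotients of two such numbers lie in at most $m^2$ intervals, each with endpoints in ratio $\Gamma^2$. These intervals depend on $c$ but not on $j$. Points in different windows differ by a factor greater than $\Gamma^2$, so each interval meets at most one window. This proves the first claim.

By Lemma 5, at least $m^2+1$ of the $2m^2+1$ returned values equal $f_P(c)$, and so does their median. //

There are $m(2m^2+1)$ rounds in total. Each uses Lemma 2 once, with $N_t\le H^2$. All other steps, including the production of the constants, number $\mathrm{poly}(\ell)$. The length is therefore $(\tau(Q)+1)\cdot\mathrm{poly}(\ell)$.

Next we show that a common denominator is needed, even when variables may be multiplied and divided.

**Lemma 7** *Let $P$ be any polytope with rational vertices. If a program of length $S$ computes $f_P$ on a neighborhood of the origin, then $\tau^*(\operatorname{den}(P))\le7S$.*

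**Proof.** Let $\gamma_k$ be the value of $g_k$ at $c=0$. We represent it as an unreduced fraction $\nu_k/\delta_k$.

- An input is $0/1$, and the constant is $1/1$.
- The four arithmetic operations follow the usual rules for fractions. In particular, $g_k=g_i/g_j$ gives $\nu_k=\nu_i\delta_j$ and $\delta_k=\delta_i\nu_j$.
- A maximum copies the pair of an argument which attains it at $c=0$.

No division by zero occurs, so every $\delta_k$ is nonzero. Put $\Delta=\delta_1\cdots\delta_S$. We need one ring operation to produce $0$ and at most four for each pair. We need $S-1$ more for $\Delta$, and at most $2\log_2(2S)\le2S$ for its $2S$-th power. Hence $\tau(\Delta^{2S})\le7S$.

Now fix an integer vector $c$, and let $g_k'$ be the right derivative of $t\mapsto g_k(tc)$ at $t=0$. These derivatives exist by induction. For an input or the constant, $g_k'$ is an integer. For the other terms,

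$$
(g_i\pm g_j)'=g_i'\pm g_j',\qquad (g_ig_j)'=\gamma_jg_i'+\gamma_ig_j',\qquad \left(\frac{g_i}{g_j}\right)'=\frac1{\gamma_j}g_i'-\frac{\gamma_k}{\gamma_j}g_j',
$$

and $(\max\{g_i,g_j\})'$ is one of $g_i'$ and $g_j'$.

Every $\Delta\gamma_i$ is an integer. For a quotient $g_k=g_i/g_j$, the number $\Delta/\gamma_j$ is also an integer, because $\nu_j$ divides $\delta_k$. Thus every coefficient above becomes an integer when multiplied by $\Delta^2$. By induction, $\Delta^{2k}g_k'\in\mathbb Z$. Since $f_P(tc)=tf_P(c)$ for $t\ge0$, we have $g_S'=f_P(c)$. Therefore

$$
\Delta^{2S}f_P(c)\in\mathbb Z\qquad\text{for all } c\in\mathbb Z^m .
$$

Let $x$ be a vertex. The objectives for which $x$ is optimal form a cone with nonempty interior. So there is an integer vector $c$ such that $x$ is optimal for $c$ and for $c+e_i$, for every unit vector $e_i$. The $i$-th coordinate of $x$ is then $f_P(c+e_i)-f_P(c)$. Hence $\Delta^{2S}x$ is integral for every vertex, and $\Delta^{2S}$ is a nonzero multiple of $\operatorname{den}(P)$. //

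Choosing $Q$ with $\tau(Q)=\tau^*(\operatorname{den}(P))$, we obtain the main theorem.

**Theorem 8** *For every tractable family there is a polynomial $p$ with the following property. If $P$ is a member with description length $\ell$, then every program for $f_P$ has length at least*
$$\tau^*(\operatorname{den}(P))/7,$$
*and some ReLU program for $f_P$ has length at most*
$$p(\ell)\,\bigl(\tau^*(\operatorname{den}(P))+1\bigr).$$

For **FAP**, the number $\operatorname{den}(P(G,d))$ divides $(nD)!$. With [23], we get ReLU programs of length $\sqrt D\cdot\mathrm{poly}(n,\log D)$.

Restricting the input to positive costs does not avoid the lower bound. Since $\lambda^*(d+c)=1+\lambda^*(c)$, a program which is correct near $c=d$ yields one which is correct near the origin, with $O(m\log D)$ further steps.

## 6 Hardness of fractional assignment problems

Let $G_k$ consist of $k$ disjoint cycles of length four, numbered $0,\dots,k-1$. Then $n=2k$ and $m=4k$. In cycle $i$, one edge has $d_e=2^i+1$ and the other three have $d_e=1$. The values $d(X)$ are exactly the $2^k$ consecutive integers

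$$
2k,\ 2k+1,\ \dots,\ 2k+2^k-1 .
$$

They are at most $2^{k+1}$, and every positive integer up to $2^k$ divides one of them. We denote the optimal value function of this instance by $\lambda_k^*$.

**Theorem 9** *The following statements are equivalent.*

(1) *For every $G$ and $d$, the function $\lambda^*$ has a program of length $\mathrm{poly}(n,\log D)$.*

(2) *In every tractable family, the functions $f_P$ have ReLU programs of polynomial length.*

(3) *The factorials are ultimately easy.*

**Proof.** If $P$ has height at most $H$, then $\operatorname{den}(P)$ divides $H!$. So (3) implies (2) by Theorem 8. Clearly (2) implies (1).

Assume (1). Lemma 7, applied to $\lambda_k^*$, gives a nonzero multiple $Q_k$ of $\operatorname{lcm}(1,\dots,2^k)$ with $\tau(Q_k)\le\mathrm{poly}(k)$. Given an integer $K\ge2$, take $k=\lceil\log_2K\rceil$. Each factor of $K!$ divides $Q_k$. Hence $K!$ divides $Q_k^{2^k}$, which takes $k$ further squarings. This proves (3). //

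**Corollary 10**

(1) *If statement* (1) *of Theorem 9 holds, then for infinitely many $j$ there is a Boolean circuit of size $\mathrm{poly}(j)$ which factors at least a quarter of all products of a $j$-bit prime and a $(j+1)$-bit prime.*

(2) *If that statement fails, then $\mathrm P_{\mathbb C}\ne\mathrm{NP}_{\mathbb C}$. The same conclusion holds if some tractable family has no ReLU networks of polynomial size with arbitrary real weights.*

**Proof.** (1) We use the usual greatest common divisor argument (compare [14]). Take $Q_k$ as above with $k\ge2$, and let $\phi_j$ be the fraction of $j$-bit primes which divide it. Then $\phi_k=1$, and $\phi_j=0$ for large $j$. So some $j\ge k$ satisfies $\phi_j\ge1/2>\phi_{j+1}$.

For at least a quarter of the products $N=pp'$ in question, $\gcd(Q_k,N)=p$. This divisor is found in size $\mathrm{poly}(j)$ by carrying out the computation of $Q_k$ modulo $N$. Since $j\ge k$, infinitely many $j$ occur.

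(2) Under either assumption, statement (2) of Theorem 9 fails. Hence the factorials are not ultimately easy, and [22] applies. //

We turn to bounds which need no hypothesis. A *ReLU network* is an acyclic digraph with real weights on its arcs. Each hidden unit returns the maximum of 0 and a weighted sum of its predecessors plus a real bias. The output node returns such a sum without the maximum. The *depth* is the largest number of hidden units on a path. The linear assignment problem on $G_k$ has a network of depth 1 with $k$ hidden units.

We need one elementary property. Every nonempty open set of inputs contains a nonempty open set on which each hidden unit is either identically zero or equal to its argument. To see this, treat the units in topological order, and shrink the set whenever an argument is positive somewhere. On the resulting set, each partial derivative of the output is a sum over some of the paths from an input to the output. Each such path contributes the product of its arc weights.

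The next proof treats these products as independent unknowns, an idea akin to that of Shoup and Smolensky [21].

**Theorem 11** *Let $k\ge3$. Suppose that a ReLU network with arbitrary real weights, $s$ hidden units and depth $L$ computes $\lambda_k^*$. Then*

$$
(s+1)^L\ge\frac{2^k}{4k(2k+1)} .
$$

*If the arc weights are rational, then their denominators have at least $2^k$ bits in total, whatever the depth.*

**Proof.** Each assignment $X$ is the unique optimum on some nonempty open set. There, the derivative with respect to $c_e$ equals $1/d(X)$ for $e\in X$. Hence there is a 0-1 matrix $Y$, with a row for each assignment and a column for each path, such that

$$
Y\xi=\bigl(1/d(X)\bigr)_X ,
$$

where $\xi$ is the vector of path products.

Let $\rho\le2^k$ be the rank of $Y$. Choose a nonsingular $\rho\times\rho$ submatrix, with rows $X_1,\dots,X_\rho$ and determinant $\delta$. By Cramer's rule, $\delta$ times any row of $Y$ is an integer combination of the rows $X_1,\dots,X_\rho$. So $\delta/d(X)$ is an integer combination of the numbers $1/d(X_i)$. It follows that every $d(X)$ divides $\delta\,d(X_1)\cdots d(X_\rho)$. By Fact (3),

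$$
2^{2^k}\le\rho!\,2^{(k+1)\rho}\le2^{(2k+1)\rho}.
$$

Thus $\rho\ge2^k/(2k+1)$. The number of paths is at most $4k(s+1)^L$, which proves the first claim.

A path uses each arc at most once. For rational weights, the product of all denominators is therefore a multiple of every $d(X)$. By Fact (3), it is at least $2^{2^k}$. //

In particular, a network of polynomial size has depth $\Omega(n/\log n)$. By Corollary 10, a superpolynomial bound for **FAP** at every depth would prove $\mathrm P_{\mathbb C}\ne\mathrm{NP}_{\mathbb C}$.

This obstacle disappears for a nonlinear denominator. On $G_k$, consider the function

$$
\psi_k(c)=\min\left\{0,\ \min_X\frac{c(X)}{\sqrt{d(X)}}\right\},
$$

whose objective is the ratio of a mean to a standard deviation. It is again concave and piecewise linear. The following bound rests on its irrational slopes. We adapt the conjugation method known from polynomials with square roots of primes as coefficients [9].

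**Theorem 12** *The function $\psi_k$ can be evaluated with polynomially many rational operations and comparisons, followed by one square root. For rational $c$, its square can be computed in polynomial time. Every ReLU network for $\psi_k$, with arbitrary real weights and any depth, has $\Omega(2^k/k^2)$ arcs.*

**Proof.** The convex hull of the points $(c(X),d(X))$ is a Minkowski sum of $k$ segments. It has at most $2k$ vertices, which can be listed by sorting the segments by slope.

Suppose that $\psi_k(c)=-t<0$. The concave function $(u,v)\mapsto u+t\sqrt v$ has minimum zero over this polygon, and it attains that minimum at a vertex. This vertex has ratio $-t$. So it suffices to maximize $c(X)^2/d(X)$ over the vertices with $c(X)<0$. If there is no such vertex, the value is 0.

Now take a network with arc weights $\alpha\in\mathbb R^W$. Each assignment $X$ is the unique optimum, with a negative value, near the vector which equals $-1$ on $X$ and $n$ elsewhere. By Chebyshev's estimate, $r=\Omega(2^k/k)$ of the values $d(X)$ are primes. For each such prime $p$, the path expansion gives a polynomial $F_p$ with integer coefficients and degree at most $W$ such that $F_p(\alpha)=1/\sqrt p$.

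The square roots of these primes generate a field of degree $2^r$ over $\mathbb Q$. Hence every change of their signs extends to an automorphism $\sigma$ of $\mathbb C$. We have $F_p(\sigma\alpha)=1/\sigma(\sqrt p)$. So the polynomial $F_p-1/\sqrt p$ vanishes at $\sigma\alpha$ exactly when $\sigma$ fixes $\sqrt p$. All $2^r$ zero patterns occur, and Fact (4) gives

$$
2^r\le\binom{(r+1)W}{W}\le\bigl(3(r+1)\bigr)^W .
$$

Since $r\le2^k$, we obtain $W=\Omega(2^k/k^2)$. //

## 7 Conclusion

With branching, a ratio objective adds only a small overhead to the assignment problem. Without branching, the cost of exact evaluation on real inputs is, within a polynomial factor, the cost of producing a common denominator. This cost is superpolynomial unless small circuits can factor as in Corollary 10.

These results answer the question of Hertrich and Loho affirmatively in two settings. The first is when the network's weights must be fractions written in binary (Theorem 11). The second is when the weights are arbitrary reals and the evaluation may end with a square root (Theorem 12). For tractable families, with the work of computing the weights counted, an affirmative answer is equivalent to the hypothesis of Shub and Smale (Theorem 9).

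We have not settled the remaining case, namely **FAP** itself with unrestricted depth and arbitrary real weights supplied free of charge. A superpolynomial lower bound there would imply $\mathrm P_{\mathbb C}\ne\mathrm{NP}_{\mathbb C}$, and we do not know whether it follows from the hardness of factoring.

## References

[1] Y. Alekseev, D. Grigoriev, E.A. Hirsch and I. Tzameret, Semi-Algebraic Proofs, IPS Lower Bounds, and the τ-Conjecture: Can a Natural Number Be Negative?, Proc. 52nd ACM STOC (2020) 54-67.

[2] P.L. Bartlett, V. Maiorov and R. Meir, Almost Linear VC-Dimension Bounds for Piecewise Polynomial Networks, Neural Computation 10 (1998) 2159-2173.

[3] A.E. Black, C. Hertrich, S. Kober and G. Loho, Two Linear Programs are Better than One, arXiv:2610.15909 (2026).

[4] Q. Cheng, On the Ultimate Complexity of Factorials, Theoret. Comput. Sci. 326 (2004) 419-429.

[5] D. Dadush, Z.K. Koh, B. Natura and L.A. Végh, An Accelerated Newton-Dinkelbach Method and its Application to Two Variables Per Inequality Systems, arXiv:2004.08634 (2020).

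[6] W. Dinkelbach, On Nonlinear Fractional Programming, Management Science 13 (1967) 492-498.

[7] S. Fomin, D. Grigoriev and G. Koshevoy, Subtraction-Free Complexity, Cluster Transformations, and Spanning Trees, Found. Comput. Math. 16 (2016) 1-31.

[8] A. Frank and É. Tardos, An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization, Combinatorica 7 (1987) 49-65.

[9] J. Heintz and J. Morgenstern, On the Intrinsic Complexity of Elimination Theory, J. Complexity 9 (1993) 471-498.

[10] C. Hertrich and G. Loho, Neural Networks and (Virtual) Extended Formulations, arXiv:2411.03006 (2024).

[11] C. Hertrich and M. Stargalla, Tropical Circuits with Scalar Multiplication Gates, arXiv:2607.11540 (2026).

[12] R. Kannan and A. Bachem, Polynomial Algorithms for Computing the Smith and Hermite Normal Forms of an Integer Matrix, SIAM J. Comput. 8 (1979) 499-507.

[13] A.K. Lenstra, H.W. Lenstra, Jr. and L. Lovász, Factoring Polynomials with Rational Coefficients, Math. Ann. 261 (1982) 515-534.

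[14] R.J. Lipton, Straight-Line Complexity and Integer Factorization, Algorithmic Number Theory, Lecture Notes in Comput. Sci. 877 (1994) 71-79.

[15] J. Lu, Z. Shen, H. Yang and S. Zhang, Deep Network Approximation for Smooth Functions, SIAM J. Math. Anal. 53 (2021) 5465-5506.

[16] N. Megiddo, Combinatorial Optimization with Rational Objective Functions, Math. Oper. Res. 4 (1979) 414-424.

[17] M. Nair, On Chebyshev-Type Inequalities for Primes, Amer. Math. Monthly 89 (1982) 126-129.

[18] T. Radzik, Newton's Method for Fractional Combinatorial Optimization, Proc. 33rd IEEE FOCS (1992) 659-669.

[19] L. Rónyai, L. Babai and M.K. Ganapathy, On the Number of Zero-Patterns of a Sequence of Polynomials, J. Amer. Math. Soc. 14 (2001) 717-735.

[20] M. Shigeno, Y. Saruwatari and T. Matsui, An Algorithm for Fractional Assignment Problems, Discrete Appl. Math. 56 (1995) 333-343.

[21] V. Shoup and R. Smolensky, Lower Bounds for Polynomial Evaluation and Interpolation Problems, Comput. Complexity 6 (1997) 301-311.

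[22] M. Shub and S. Smale, On the Intractability of Hilbert's Nullstellensatz and an Algebraic Version of "NP ≠ P?", Duke Math. J. 81 (1995) 47-54.

[23] V. Strassen, Einige Resultate über Berechnungskomplexität, Jber. Deutsch. Math.-Verein. 78 (1976) 1-8.

[24] Virtual Extended Formulations from Efficient Optimization, arXiv:2612.21167 (2026).
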